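# Subdiagonal Precoders Are Not Rate-Optimal in General for Gaussian Amplify-and-Forward Relay Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A theorem of Gohary and Yanikomeroglu asserts that subdiagonal relay precoders attain the maximum rate of strictly causal full-duplex amplify-and-forward (AF) relaying over the Gaussian relay channel. We show that this theorem is false. On an explicit channel, a $3\times3$ precoder achieves a higher rate than every subdiagonal precoder of every block length. The proof uses one trace bound and two $3\times3$ determinants. The failure occurs for all nonzero channel gains. At any fixed block length of at least three and any positive relay power, subdiagonal precoders are suboptimal when the source power is sufficiently low. With unrestricted block length and any positive source power, they are suboptimal when the relay power is sufficiently high. Two weaker forms of the theorem are then proved. Subdiagonal precoders are optimal among precoders whose square is zero, which covers block length two. For all parameters and block lengths, they lose at most $\frac12\log_2 5$ bits per channel use.**

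***Index Terms*—Counterexample, full-duplex AF relaying, linear relaying, nilpotent matrices, subdiagonal precoders.**

## I. INTRODUCTION

A relay can assist a source-destination pair by decoding what it hears, by compressing it [2], or by forwarding a linear function of it. The last option, amplify-and-forward (AF) relaying, demands the least processing, yet its best rate is hard to compute. For a strictly causal full-duplex relay, El Gamal, Mohseni, and Zahedi [3] expressed this rate as a nonconvex optimization over an input covariance and a strictly lower triangular precoder. They also showed that block length two can already outperform more elaborate schemes.

Several restricted or modified problems have been studied since. Time-invariant relay filters were considered in [5] and, without causality, in [6]. A relay that may use its current observation was considered in [4]. Chang, Chung, and Lee [7] showed that a relay that either stays silent or repeats its last observation comes within two bits of capacity per complex channel use.

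For the unrestricted problem, Gohary and Yanikomeroglu [1, Theorem 1] stated that the precoder can be taken to be subdiagonal without loss of rate. In other words, the relay would need to remember only its latest observation. The work closest to ours is that of Kosut, Effros, and Langberg [8]. They derived optimality conditions for the precoder when the input covariance has rank one, and obtained high-dimensional schemes that numerically improve on block length two in energy per bit. They cite [1] but make no comparison with it. We are not aware of an earlier counterexample to the theorem.

This paper began as an attempt to simplify the proof of [1, Theorem 1]. No proof exists, because the statement is false. It fails whether it is read at a fixed block length $k\ge3$ or after optimizing over $k$. We give a short disproof, identify the invalid step in the published argument, and prove two correct substitutes. No result of [1] is used.

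Section II states the problem. Section III contains the counterexample and, together with Section II, is a complete disproof. Section IV extends the failure to all nonzero channel gains in the power ranges given in the abstract. Section V gives the positive results, Section VI gives numerical values, and Section VII concludes. The longer proofs appear in the appendixes.

*Notation:* All matrices are real, and logarithms are natural unless a base is shown. The symbols $\|\cdot\|$, $\|\cdot\|_F$, and $\oplus$ denote the Euclidean norm, the Frobenius norm, and the direct sum. The $i$th coordinate vector is $e_i$. The standard matrix inequalities that we use can be found in [10].

## II. SYSTEM MODEL AND DESIGN PROBLEM

The model is that of [1] and [3]. In a block of $k$ channel uses, the source sends $X\sim\mathcal N(0,\Sigma)$. The relay observes $V$ and sends $U$, and the destination observes $Y$, where

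$$V=aX+W,\qquad U=DV,\qquad Y=X+bU+Z. \tag{1}$$

The noises $W,Z\sim\mathcal N(0,NI_k)$ are independent of each other and of $X$. The precoder $D$ is strictly lower triangular. The energy budgets are $c_1=kP$ at the source and $c_2=kQ$ at the relay, with $P,Q>0$.

We assume that $b\ne0$. Replacing $(\Sigma,D,P,Q)$ with $(\Sigma/N,\,bD,\,P/N,\,b^2Q/N)$ reduces the problem to the case $b=N=1$, which is used below unless stated otherwise. Twice the mutual information $I(X;Y)$ is then

$$F(\Sigma,D)=\log\frac{\det\big((I+aD)\Sigma(I+aD)^T+I+DD^T\big)}{\det(I+DD^T)}=\log\det(I+H\Sigma H^T), \tag{2}$$

where $H=(I+DD^T)^{-1/2}(I+aD)$. A pair $(\Sigma,D)$ is *feasible* if $D$ is strictly lower triangular and

$$\Sigma\succeq0,\qquad \operatorname{Tr}(\Sigma)\le c_1,\qquad \operatorname{Tr}\big(D(a^2\Sigma+I)D^T\big)\le c_2. \tag{3}$$

A precoder is *subdiagonal* if all its entries vanish except possibly $\sigma_i=D_{i+1,i}$, $i=1,\dots,k-1$. These entries may have either sign and need not be ordered.

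Let $R_{AF}^{(k)}$ be the maximum of $F/(2k)$ over feasible pairs, and let $R_{SD}^{(k)}$ be the maximum over feasible pairs with subdiagonal $D$. Both maxima exist by compactness. Put $R_{AF}=\sup_kR_{AF}^{(k)}$ and $R_{SD}=\sup_kR_{SD}^{(k)}$.

Theorem 1 of [1] asserts that $R_{SD}^{(k)}=R_{AF}^{(k)}$ for all $k$ and all channel parameters. This would imply the weaker assertion $R_{SD}=R_{AF}$. We disprove both.

## III. A COUNTEREXAMPLE

### A. The Best Rate of Subdiagonal Precoders

If $D$ is subdiagonal, then $DD^T$ is diagonal. The first row of $H$ is $e_1^T$, and row $i+1$ is

$$\frac{a\sigma_i\,e_i^T+e_{i+1}^T}{\sqrt{1+\sigma_i^2}}. \tag{4}$$

Hence every row of $H$ has squared norm at most $\max\{1,a^2\}$. This is the only property of subdiagonal precoders that the counterexample needs.

*Proposition 1:* If $|a|\le1$ and $P\ge4$, then $R_{SD}^{(k)}=\frac12\log(1+P)$ for every $k$ and every $Q$.

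*Proof:* The stated rate is attained by $D=0$ and $\Sigma=PI$. For the converse, let $s_1,\dots,s_k$ be the singular values of $H\Sigma^{1/2}$, so that

$$F=\sum_{i=1}^k f(s_i),\qquad f(s)=\log(1+s^2).$$

By the singular value decomposition, $\sum_is_i=\operatorname{Tr}(TH\Sigma^{1/2})$ for some orthogonal $T$. The Cauchy–Schwarz inequality and (4) therefore give

$$\sum_is_i\le\|H\|_F\,\|\Sigma^{1/2}\|_F\le\sqrt k\,\sqrt{kP}=k\sqrt P. \tag{5}$$

Let $L$ be the tangent line to $f$ at $\sqrt P$. Since $f$ is concave on $[1,\infty)$, we have $f\le L$ there. Also,

$$L(0)=\log(1+P)-\frac{2P}{1+P}>0=f(0),$$

because this expression increases for $P\ge1$ and equals $\log5-8/5>0$ at $P=4$. Since $f$ is convex on $[0,1]$ and lies below $L$ at both endpoints, $f\le L$ on $[0,1]$ as well.

The line $L$ is increasing, so (5) yields $F\le\sum_iL(s_i)\le kL(\sqrt P)=k\log(1+P)$. ∎

### B. A Better Precoder of Size Three

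*Theorem 1:* In the model (1), let $a=1$, $b=4$, $N=1$, and $P=Q=4$. Then $R_{SD}^{(k)}<R_{AF}^{(k)}$ for every $k\ge3$, and

$$R_{SD}=\frac16\log125<\frac16\log\frac{5873}{41}\le R_{AF}^{(3)}\le R_{AF}.$$

*Proof:* After normalization, $P=4$ and $Q=64$. By Proposition 1, $R_{SD}^{(k)}=\frac12\log5=\frac16\log125$ for all $k$. For $k=3$, take

$$\Sigma=\begin{bmatrix}6&0&0\\0&6&0\\0&0&0\end{bmatrix},\qquad D=\begin{bmatrix}0&0&0\\2&0&0\\-4&2&0\end{bmatrix}. \tag{6}$$

The source energy is $12=3P$, and the relay energy is $7(4+16+4)=168\le3Q$, so the pair is feasible. The two determinants in (2) are

$$\det\begin{bmatrix}7&12&-24\\12&35&-44\\-24&-44&141\end{bmatrix}=5873,\qquad \det\begin{bmatrix}1&0&0\\0&5&-8\\0&-8&21\end{bmatrix}=41.$$

Since $5873>5125=125\cdot41$, the displayed chain of inequalities holds.

For $k>3$, the pair $(\Sigma\oplus4I_{k-3},\,D\oplus0)$ is feasible and has $F=\log\frac{5873}{41}+(k-3)\log5>k\log5$. ∎

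### C. The Invalid Step in the Published Proof

Appendix D of [1] correctly observes that the objective and both energies are invariant under

$$(\Sigma,D)\mapsto(T\Sigma T^T,\,TDT^T),\qquad T\text{ orthogonal}. \tag{7}$$

It then uses this freedom twice. The first use makes $D$ lower triangular. The second sets the matrix of right singular vectors of $D$ equal to $I$, which makes $D^TD$ diagonal. Either can be arranged, but in general not both at once.

Indeed, if $D$ is strictly lower triangular and $D^TD$ is diagonal, then $\operatorname{Tr}(D^TD^2)=0$. This trace is invariant under (7), and it equals $-16$ for the precoder in (6). The same invariant appears in the study of numerical ranges of nilpotent matrices [9].

## IV. SUBOPTIMALITY FOR ARBITRARY NONZERO CHANNEL GAINS

We now show that the counterexample is not a peculiarity of the chosen gains. Write $\gamma=1+a^2$, and for $y\ne0$ define

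$$\phi(D,y)=\frac{\|y+aD^Ty\|^2}{\|y\|^2+\|D^Ty\|^2}. \tag{8}$$

*Lemma 1:* For every feasible pair,

1. $\lambda_{\max}(HH^T)=\max_{y\ne0}\phi(D,y)\le\gamma$;
2. $\det(HH^T)\le1$;
3. $\operatorname{Tr}(H\Sigma H^T)\le\min\{\gamma c_1,\ (\sqrt{c_1}+\sqrt{c_2})^2\}$.

*Proof:* The Rayleigh quotient of $HH^T$ at $(I+DD^T)^{1/2}y$ equals (8), which is at most $\gamma$ by the Cauchy–Schwarz inequality. The second statement holds because $\det(I+aD)=1$. The third follows from the first and from

$$\|H\Sigma^{1/2}\|_F\le\|\Sigma^{1/2}+aD\Sigma^{1/2}\|_F\le\sqrt{c_1}+\sqrt{c_2}.$$ ∎

### A. Fixed Block Length and Low Source Power

*Theorem 2:* For every $a\ne0$, every $k\ge3$, and every fixed $Q>0$,

$$\limsup_{P\to0}\frac{R_{SD}^{(k)}}{R_{AF}^{(k)}}<1.$$

*Proof:* See Appendix A. ∎

*Remark 1:* Proposition 3 of [1] asserts that subdiagonal precoders with alternating zero entries are optimal as $c_1\to0$. By Theorem 2, this also fails for $k\ge3$, even to first order in $c_1$. The analysis in [1] of the best covariance for a *given* precoder does not rely on subdiagonality and is not at issue here. □

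### B. A Relay That Cancels Its Own Interference

The precoder in (6) belongs to a simple family. For $t>0$, let the relay follow the recursion

$$U_1=0,\qquad U_{i+1}=t\,(aV_i-U_i). \tag{9}$$

The corresponding precoder $D_t$ has entries $-a(-t)^{i-j}$ for $i>j$. The choice $a=1$, $t=2$, $k=3$ gives (6).

Each transmission in (9) carries a new observation together with the negative of the previous transmission. The destination can thus remove the relay's interference and, for large $t$, emulate the delay-free amplifying relay of [4]. The price is one source symbol per block and a large relay energy.

*Proposition 2:* For $k\ge2$ and $p>0$,

$$\liminf_{t\to\infty}F(pI_{k-1}\oplus0,\ D_t)\ge(k-1)\log(1+\gamma p).$$

*Proof:* See Appendix B. ∎

### C. Unrestricted Block Length

Proposition 2 provides $k-1$ modes whose power gain approaches $\gamma$. With a subdiagonal precoder, at least half of the modes have gain at most $\max\{1,a^2\}$. This difference persists as $k$ grows.

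*Theorem 3:* Let $a\ne0$ and $P>0$.

1. We have
$$\sup_{Q>0}R_{SD}<\tfrac12\log(1+\gamma P)=\lim_{Q\to\infty}R_{AF}.$$
In particular, $R_{SD}<R_{AF}$ for all sufficiently large $Q$.
2. If, in addition, $|a|\le1$ and $P\ge4$, then $R_{SD}<R_{AF}$ for every $Q>0$.

*Proof:* See Appendix C. ∎

## V. WHAT SUBDIAGONAL PRECODERS DO ACHIEVE

### A. Optimality Among Square-Zero Precoders

The change of basis attempted in [1] does work when $D^2=0$, by the standard canonical form of square-zero matrices.

*Proposition 3:* For every feasible pair with $D^2=0$, there is a feasible pair with a subdiagonal precoder and the same rate.

*Proof:* Let $D=\sum_{i=1}^r\sigma_iu_iv_i^T$ be a singular value decomposition with all $\sigma_i>0$. Since $D^2=0$, each $u_i$ lies in the kernel of $D$ and is therefore orthogonal to every $v_j$. Extend $v_1,u_1,\dots,v_r,u_r$ to an orthonormal basis. In this basis, $D$ is subdiagonal with entries $\sigma_1,0,\sigma_2,0,\dots$. Now apply (7). ∎

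The condition $D^2=0$ holds for every rank-one precoder, every half-duplex schedule, and every precoder with $k\le2$. Together with Theorem 1, this shows that $R_{SD}^{(k)}=R_{AF}^{(k)}$ holds for all channel parameters if and only if $k\le2$.

### B. Optimality to Within a Constant

Without any restriction on the parameters, an approximate form of the theorem holds.

*Theorem 4:* For all $a$, all $P,Q>0$, and every $k$,

$$0\le R_{AF}^{(k)}-R_{SD}^{(k)}\le\tfrac12\log5.$$

*Proof:* See Appendix D. ∎

The idea of choosing between a silent relay and a constant-gain relay is taken from [7]. For unrestricted block length, [7] gives a smaller gap, one bit per real dimension, and measures it from capacity. Theorem 4 adds a guarantee at each finite block length.

## VI. NUMERICAL EXAMPLES

*Example 1:* On the channel of Theorem 1, the best subdiagonal rate is about $1.161$ bits per channel use, and the pair in (6) achieves about $1.194$. As the relay power increases, the subdiagonal rate remains unchanged, whereas $R_{AF}$ tends to $\log_23\approx1.585$ bits. □

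*Example 2:* Let $a=1$ and $P\ge4$. By Proposition 1 and Theorem 3,

$$\lim_{Q\to\infty}(R_{AF}-R_{SD})=\frac12\log\frac{1+2P}{1+P},$$

which approaches half a bit as $P\to\infty$. The smallest constant that could be used in Theorem 4 therefore lies between $\frac12$ and $\frac12\log_25\approx1.161$ bits. □

## VII. CONCLUSION

Restricting a strictly causal AF relay to subdiagonal precoders can reduce the achievable rate. This happens at every block length of at least three, and the loss can persist when the block length is unrestricted. The restriction is harmless within the class of square-zero precoders, and it never costs more than $\frac12\log_25$ bits per channel use. We have not determined the full set of parameters for which subdiagonal precoders happen to be optimal, nor the value of $R_{AF}$ at general finite powers.

## APPENDIX A
## PROOF OF THEOREM 2

Let $\mathcal K$ be the compact set of strictly lower triangular matrices with $\|D\|_F^2\le c_2$. Let $g^*$ be the maximum of $\phi(D,y)$ over $D\in\mathcal K$ and $y\ne0$, and call a pair attaining it *extremal*. Let $g_{SD}$ be the corresponding maximum over subdiagonal $D\in\mathcal K$. We first show that $g_{SD}<g^*$.

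Note that $g^*>1$. Indeed, $D=\sqrt{c_2}\,e_2e_1^T$ and $y=e_1+\epsilon e_2$ give $\phi=1+2a\sqrt{c_2}\,\epsilon+O(\epsilon^2)$, and $\epsilon$ may have either sign.

For an extremal pair, write $z=D^Ty$, and let $\ell$ be the largest index with $y_\ell\ne0$.

*1) Every extremal pair has $\|D\|_F^2=c_2$.* Since $z_j=0$ for $j\ge\ell$,

$$\phi=\frac{\alpha+y_\ell^2}{\beta+y_\ell^2},\qquad \alpha=\sum_{j<\ell}(y_j+az_j)^2,\qquad \beta=\sum_{j<\ell}(y_j^2+z_j^2).$$

Here $\alpha>\beta$, because $g^*>1$. Multiply row $\ell$ of $D$ by $\theta>1$ and divide $y_\ell$ by $\theta$. This preserves $z$, $\alpha$, and $\beta$, so it strictly increases $\phi$. If $\|D\|_F^2<c_2$, the new matrix is in $\mathcal K$ for $\theta$ near $1$, a contradiction.

*2) In every extremal pair, $(D_{j+1,j},\dots,D_{k,j})$ is a multiple of $(y_{j+1},\dots,y_k)$ for each $j<k$.* Otherwise, replace the first vector with its orthogonal projection onto the span of the second. This preserves $z$ and $\phi$ and reduces $\|D\|_F$, contradicting step 1. (This condition is a low-power counterpart of the optimality condition in [8, Lemma 2].)

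*3) No extremal pair has a subdiagonal precoder.* Suppose that one does. If $\sigma_j\ne0$, step 2 gives $y_{j+1}\ne0$ and $y_i=0$ for $i>j+1$, so $j=\ell-1$. Hence $D=\sigma e_\ell e_{\ell-1}^T$, and $\sigma\ne0$ by step 1.

Since $k\ge3$, there is an orthogonal $T$ with $Te_\ell=e_3$ and $Te_{\ell-1}=(e_1+e_2)/\sqrt2$. The matrix

$$D'=TDT^T=\frac{\sigma}{\sqrt2}\,e_3(e_1+e_2)^T$$

lies in $\mathcal K$, and $(D',y')$ is extremal for $y'=Ty$. Step 2, applied to the first column of $D'$, gives $y_2'=0$ and $y_3'\ne0$.

The vector $z'=D'^Ty'$ does not depend on $y_2'$, and $z_2'=\sigma y_3'/\sqrt2\ne0$. Therefore

$$\frac{\partial\phi}{\partial y_2}(D',y')=\frac{2az_2'}{\|y'\|^2+\|z'\|^2}\ne0,$$

which contradicts extremality. Thus $g_{SD}<g^*$.

*4) Comparison of rates.* Every feasible precoder lies in $\mathcal K$. For a subdiagonal one, Lemma 1 gives

$$F\le\operatorname{Tr}(H\Sigma H^T)\le c_1g_{SD}.$$

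By slightly shrinking an extremal precoder, we obtain $D_0$ with $\|D_0\|_F^2<c_2$ and $g_0=\max_y\phi(D_0,y)>g_{SD}$. Let $H_0$ be the corresponding matrix in (2), and let $x$ be a unit eigenvector of $H_0^TH_0$ with eigenvalue $g_0$.

The pair $(c_1xx^T,D_0)$ has relay energy $\|D_0\|_F^2+a^2c_1\|D_0x\|^2$, so it is feasible for small $c_1$. It achieves $F=\log(1+c_1g_0)$. The upper limit in the theorem is thus at most $g_{SD}/g_0<1$. ∎

## APPENDIX B
## PROOF OF PROPOSITION 2

For $i=1,\dots,k-1$, let the destination form $\hat Y_i=Y_i+Y_{i+1}/t$. By (9), $U_i+U_{i+1}/t=aV_i$, so

$$\hat Y_i=\gamma X_i+aW_i+Z_i+\frac{X_{i+1}+Z_{i+1}}{t}.$$

As $t\to\infty$, the covariance of the Gaussian vector $(X_1,\dots,X_{k-1},\hat Y_1,\dots,\hat Y_{k-1})$ converges to a nonsingular limit. The limit describes $k-1$ independent scalar channels, each with signal-to-noise ratio $\gamma^2p/\gamma=\gamma p$.

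Gaussian mutual information is continuous at nonsingular covariances. The claim follows from the data processing inequality $F\ge2I(X_1,\dots,X_{k-1};\hat Y)$. ∎

## APPENDIX C
## PROOF OF THEOREM 3

*1) The limit of $R_{AF}$.* Lemma 1 and the concavity of the logarithm give $F\le k\log(1+\gamma P)$ for every feasible pair.

Conversely, take $p=kP/(k-1)$ in Proposition 2. For fixed $k$ and $t$, the pair in that proposition is feasible for all large $Q$. Hence

$$\liminf_{Q\to\infty}R_{AF}\ge\frac{k-1}{2k}\log\Big(1+\frac{\gamma kP}{k-1}\Big).$$

Letting $k\to\infty$ establishes the limit.

*2) The bound on $R_{SD}$.* Let $D$ be subdiagonal, and put $m=\max\{1,a^2\}<\gamma$. By (4), the odd-numbered rows of $H$ have disjoint supports and squared norms at most $m$. The Rayleigh quotient of $HH^T$ is therefore at most $m$ on a subspace of dimension $\lceil k/2\rceil$.

By the Courant–Fischer theorem, at least $\lceil k/2\rceil$ of the eigenvalues $g_1,\dots,g_k$ of $HH^T$, equivalently of $H^TH$, are at most $m$. All of them are at most $\gamma$.

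Let $p_1,\dots,p_k$ be the diagonal entries of $\Sigma$ in an orthonormal eigenbasis of $H^TH$. Hadamard's inequality bounds the determinant of a positive semidefinite matrix by the product of its diagonal entries, so

$$F\le\sum_i\log(1+g_ip_i),\qquad \sum_ip_i\le kP.$$

List each term twice. Split the resulting $2k$ terms into two groups of $k$, with $g_i\le m$ throughout the second group. Concavity within each group gives

$$\frac F{2k}\le\frac14\max_{\substack{p,q\ge0\\p+q=2P}}\big[\log(1+\gamma p)+\log(1+mq)\big]. \tag{10}$$

The right-hand side does not depend on $k$ or $Q$, and it is strictly less than $\frac12\log(1+\gamma P)$. If the maximizing $q$ is positive, this follows from $m<\gamma$ and concavity. If it is zero, it follows from $1+2\gamma P<(1+\gamma P)^2$. This proves the first statement.

*3) The second statement.* By Proposition 1, $R_{SD}=\frac12\log(1+P)$. Since $\gamma>1$, step 1 supplies a block length $k$ and a pair $(\Sigma,D)$ with $\operatorname{Tr}(\Sigma)=kP$, finite relay energy, and $F>k\log(1+P)$.

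For any $Q>0$, the pair $(\Sigma\oplus PI_n,\,D\oplus0)$ is feasible at block length $k+n$ once $n$ is large enough. It has $F>(k+n)\log(1+P)$, so $R_{AF}>R_{SD}$. ∎

## APPENDIX D
## PROOF OF THEOREM 4

The lower bound and the case $k=1$ are immediate. For $k\ge2$, put

$$n=k-1,\qquad p=\frac{c_1}n,\qquad A=a^2p,\qquad B=\frac{c_2}n,$$

$$E=\max\Big\{1+p,\ \frac{(1+A)(1+B)}{1+A+B}\Big\},\qquad F_{SD}=2kR_{SD}^{(k)}.$$

*1) Subdiagonal rates.* We claim that

$$F_{SD}\ge k\log(1+P)\qquad\text{and}\qquad F_{SD}\ge n\log E. \tag{11}$$

A silent relay achieves $k\log(1+P)$ with $\Sigma=PI$, and $n\log(1+p)$ with $\Sigma=pI_n\oplus0$.

With the latter covariance, set every $\sigma_i$ equal to $\sigma=\sqrt{B/(1+A)}$. The relay energy is then exactly $c_2$. Let $M$ be obtained from $H$ by deleting its first row and last column. By (4), $M$ is triangular with diagonal entries $a\sigma/\sqrt{1+\sigma^2}$.

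Discarding the first output cannot increase mutual information. Also, Minkowski's inequality states that $\det(I+S)\ge(1+(\det S)^{1/n})^n$ for $n\times n$ matrices $S\succeq0$. Hence

$$F\ge\log\det(I+pMM^T)\ge n\log\Big(1+\frac{A\sigma^2}{1+\sigma^2}\Big)=n\log\frac{(1+A)(1+B)}{1+A+B}.$$

This proves (11).

*2) A bound on the received energy.* For any feasible pair, let $s_1,\dots,s_k$ be the singular values of $H\Sigma^{1/2}$, and put $\tau=\frac1n\sum_is_i^2$. By Lemma 1,

$$\tau\le\min\{p+A,\ 2p+2B\}.$$

The definition of $E$ implies that $\frac1{1+A}+\frac1{1+B}\ge\frac1E$. Thus $1+A\le4E$ or $1+B\le\frac43E$. In the first case, $1+\tau\le(1+A)+p\le5E$. In the second, $1+\tau\le2(1+p)+2B\le\frac{14}3E$. In both cases,

$$1+\tau\le5E. \tag{12}$$

*3) Comparison of rates.* Suppose first that every $s_i\ge1$. By Lemma 1 and the arithmetic-geometric mean inequality, $\prod_is_i^2\le\det\Sigma\le P^k$. Therefore

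$$F\le\sum_i\log(2s_i^2)\le k\log2+k\log P\le k\log2+F_{SD}.$$

Otherwise, one term of $F=\sum_i\log(1+s_i^2)$ is less than $\log2$. Apply concavity to the other $n$ terms, and use (11) and (12), to obtain

$$F\le\log2+n\log(1+\tau)\le\log2+n\log5+F_{SD}.$$

In either case, $F\le k\log5+F_{SD}$. Dividing by $2k$ completes the proof. ∎
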